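# Treewidth and Role Reuse: A Dichotomy for Exact and Approximate Inference in Probabilistic Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which terminology structures admit efficient inference in CR$\mathcal{ALC}$. We assume precise probabilities, a domain size in unary, at most logarithmically many named individuals, and evidence that may include noisy counts of concepts. On any recursively enumerable class of t-networks, exact inference takes polynomial time if both the treewidth and the number of restrictions per role are bounded. Otherwise it is **W[1]**-hard even to tell a probability near zero from one near one. For classes closed under two simple operations, approximation remains intractable without counts (unless **FPT** = **W[1]**). With the domain size in binary and no counts, inference is in **PSPACE** when role reuse is bounded, yet **PEXP**-complete at constant treewidth.

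## 1 Introduction

We study how the shape of a probabilistic terminology governs the cost of reasoning with it. Our language is CR$\mathcal{ALC}$, which attaches probabilities to the concepts and roles of $\mathcal{ALC}$. A terminology is drawn as a directed graph, its *t-network*. On a domain of $N$ elements it unfolds into a Bayesian network with one *slice* per element.

Cozman and Polastro [6] showed that inference is **PP**-complete for $N$ in unary and **PEXP**-complete for $N$ in binary. They also observed that terminologies tend to be sparse, and designed a variational method for the situation in which a single slice can be handled exactly. Two questions follow. When does a tractable slice give tractable inference on the whole domain? And on which further structures can approximation succeed?

For an example, take independent concepts $\mathsf{Part}_1,\dots,\mathsf{Part}_m$ and the restrictions
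$$\exists\mathsf{hasPart}.\mathsf{Part}_1,\quad\dots,\quad\exists\mathsf{hasPart}.\mathsf{Part}_m.$$
The t-network is a tree, so a slice is trivial. Suppose a survey gives noisy information on how many elements belong to each concept and each restriction. We show that no polynomial-time algorithm approximates the resulting posteriors within any fixed error below $1/2$, unless **FPT** = **W[1]**. If each restriction had its own role, exact inference would be easy.

Our main result, in Section 3, is that such *role reuse* and large treewidth are the only two structural obstacles. With both bounded, exact inference is polynomial in the terminology and in $N$ together. With either unbounded, even coarse approximation is intractable. Thus variational methods cannot enlarge the set of structures on which accurate answers are guaranteed. The result assumes precise probabilities, unary $N$ and few named individuals, and it allows evidence on counts. Section 3 also shows when counts can be replaced by ordinary assertions, determines the worst-case exponent of $N$ under the Exponential Time Hypothesis (ETH), and treats binary $N$. Section 4 gives the exact algorithm.

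## 2 Probabilistic description logics and their structure

Earlier complexity results are mostly of two kinds. If the model is fixed, inference in two-variable languages is polynomial in $N$ [13, 20]. If the model is part of the input and unrestricted, inference is hard [1, 5, 6]. In between there are algorithms whose exponent depends on a decomposition: first-order decomposition trees [19], junction trees for collective graphical models [17, 18], and the recent boundary profile decompositions [21]. These give sufficient conditions for tractability, and leave open whether other structures are tractable by other means.

For propositional models, the necessity of bounded treewidth was studied by Grohe [10], Marx [14], and Chandrasekaran, Srebro and Harsha [3]. We follow their use of excluded grids and of small weights as penalties. Their reductions place an arbitrary table on each edge. That is not possible here, because restrictions have a fixed meaning and a role has a single parameter. Role reuse resembles the quantified star size of conjunctive queries [8].

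We now fix the language, under the *Bayesian assumption* of [6]: names are unique, the domain $\mathcal D$ has known finite size $N$, and probabilities are precise. A *t-network* $G$ is a directed acyclic graph with three kinds of nodes.

- A *role* $r$ has no parents.
- A *restriction* $\exists r.C$ or $\forall r.C$ has as parents the role $r$ and a concept $C$, its *filler*.
- A *concept* has concepts and restrictions as parents.

A *terminology* gives a rational probability $P(r)$ for each role and a full rational conditional probability table for each concept. Definitions are tables with entries 0 and 1. The variables $r(x,y)$ are independent, restrictions have their logical meaning, and $C(x)$ is drawn from its table given its parents at $x$.

Concepts and restrictions are *set nodes*, and we identify each with its extension in $\mathcal D$. A *literal* is a set node or its complement. Since $\forall r.C$ is the complement of $\exists r.\neg C$, we always write the restrictions on $r$ as $D_i=\exists r.L_i$, with $D_i$ and $L_i$ literals. A *configuration* assigns an extension to every set node. Summing out the roles gives its probability as
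$$\prod_{C}\prod_{x\in\mathcal D}P\big(C(x)\mid \mathrm{pa}(C(x))\big)\times\prod_r F_r .\tag{1}$$
Here $F_r$ is the probability that a random $r$ produces the given sets $D_i$ from the given sets $L_i$. With $I_x=\{i:x\in D_i\}$, inclusion–exclusion yields
$$F_r=\prod_{x\in\mathcal D}\ \sum_{I\subseteq I_x}(-1)^{|I|}\,(1-P(r))^{\left|\bigcup_{i\in I\text{ or }i\notin I_x}L_i\right|}.\tag{2}$$

*Evidence* consists of assertions of literals about $M$ named individuals, together with *count evidence*. The latter gives some set nodes $v$ a likelihood $\ell_v:\{0,\dots,N\}\to\mathbb Q_{\ge0}$ and multiplies (1) by $\ell_v(|v|)$, as in [15, 17]. A *query* is an assertion or an event $|v|\in S$. An *inference* computes the probability $Q$ of the query given evidence of positive probability.

To *cut* an arc into a concept is to delete it. To cut an arc into a restriction is to replace that parent by a fresh role or a fresh parentless concept. A terminology *fits* $G$ if its t-network arises from $G$ by cuts. This is the usual convention that a graph lists permitted dependences.

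Three parameters will matter.

- The *treewidth* $t(G)$ is that of the moral graph of $G$. It governs the case $N=1$.
- The *reuse* $\rho(G)$ is the largest number of restrictions on one role.
- The *width* $w(G)$ is the treewidth of a graph $G^*$ on the set nodes. In $G^*$, each concept forms a clique with its parents, and the restrictions and fillers of each role form a clique, called the *scope* of the role.

Replacing each role by its scope in a tree decomposition shows that
$$w+1\le(2\rho+1)(t+1).\tag{3}$$
Cuts do not increase $\rho$. Nor do they increase $t$, since they only delete edges of the moral graph and attach triangles at restrictions, whose presence already forces $t\ge2$.

## 3 Structure and complexity

For a class $\mathcal G$ of t-networks, an instance of $\mathsf{INF}(\mathcal G)$ consists of some $G\in\mathcal G$, a terminology that fits $G$, the number $N$ in unary, a query and evidence, with $M\le1+\log_2N$ named individuals in all.

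**Theorem 1** *Let $\mathcal G$ be a recursively enumerable class of t-networks.*

*(a) If treewidth and reuse are both bounded on $\mathcal G$, then $\mathsf{INF}(\mathcal G)$ can be solved exactly in polynomial time.*

*(b) Otherwise, for every fixed $\delta\in(0,1/2)$, distinguishing $Q\ge1-\delta$ from $Q\le\delta$ is **W[1]**-hard with parameter $|G|$, even for $M=0$.*

Part (a) follows from (3) and Proposition 1 in Section 4. Part (b) is proved in the Appendix.

The inferences in [6] have no count evidence, so we next express counts inside CR$\mathcal{ALC}$. A *probe* at a set node $v$ adds a concept $C$ whose only parent is $v$, some restrictions with filler $C$, each on its own fresh role, and further concepts. These restrictions and further concepts form a tree directed toward its root, with in-degree at most three. Attaching probes raises neither $t$ nor $w$ above the maximum of its old value and 4.

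**Lemma 1** *Fix $\delta>0$. An inference with unary $N$, $M=0$, count evidence and a count query can be converted in polynomial time, by attaching probes, into an inference whose query and evidence are assertions about one individual. The two answers differ by at most $\delta$.*

*Proof.* Scale each likelihood into $[0,1]$. For a node $v$ with likelihood $\ell$, let $C$ copy $v$. For $1\le k\le N$, put $\beta=1/(6N^3)$ and $\gamma=(2k-1)/(2k+1)$. Take fresh roles with $P(r)=\beta$ and $P(r')=1-\gamma$. Given $|C|=c$, the assertion $(\exists r.C\sqcap\neg\exists r'.C)(a_0)$ has probability
$$g_k(c)=\big(1-(1-\beta)^c\big)\gamma^c.$$
Comparing consecutive terms gives $c\gamma^c\le(1-1/(3N^2))\,k\gamma^k$ for $c\ne k$. Also $\beta c(1-N\beta)\le1-(1-\beta)^c\le\beta c$. Hence $g_k(c)/g_k(k)\le1-1/(6N^2)$ for $c\neq k$. The same bound holds for $g_0(c)=2^{-c}$, which one negated restriction provides.

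A conjunction of $p$ independent copies has probability $g_k(c)^p$. A chain of binary random choices selects the $k$th conjunction with probability proportional to $\ell(k)/g_k(k)^p$. Asserting the resulting concept at $a_0$ has likelihood proportional to
$$\sum_k\ell(k)\big(g_k(c)/g_k(k)\big)^p,$$
which is within $(N+1)e^{-p/(6N^2)}$ of $\ell(c)$. The original evidence has probability at least $2^{-\mathrm{poly}}$, so a polynomial $p$ suffices. For the query $|v|\in S$, let a parentless concept $A$ make the top choice, between $k\in S$ and $k\notin S$, and ask for $A(a_0)$. □

Theorem 1(b) and Lemma 1 give the following.

**Corollary 1** *Let $\mathcal G$ be recursively enumerable and closed under cuts and under attaching probes. Suppose that treewidth or reuse is unbounded on $\mathcal G$. Unless **FPT** = **W[1]**, no polynomial-time algorithm approximates $\mathsf{INF}(\mathcal G)$ within a fixed additive error below $1/2$, even when query and evidence are assertions about one individual.*

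The corollary applies, for instance, to the class of all t-networks of treewidth at most four. Tractable slices alone therefore give no guarantee for the method of [6], or for any other.

On the tractable side, the exponent of $N$ in our algorithm is exponential in the width. This is unavoidable.

**Theorem 2** *Let $|I|$ be the input length, with $N$ in unary and $M\le1+\log_2N$. Exact inference takes time $|I|^{O(1)}(N+1)^{O(2^w)}$. Under ETH, for no computable $f$ can inference be approximated within a fixed additive error below $1/2$ in time $f(w)\,|I|^{o(2^w)}$. The lower bound holds even with $\rho=1$, one named individual and no counts.*

The upper bound is Proposition 1, and the lower bound is proved in Appendix A.4.

For $N$ in binary the two parameters behave differently, and it is reuse that accounts for **PEXP**-hardness.

**Theorem 3** *Consider deciding whether $Q>1/2$ when query and evidence are assertions.*

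*(a) For fixed $\rho$ and binary $N$, the problem is in **PSPACE**, for any treewidth and any $M$.*

*(b) There is a constant $t_0$ such that, for treewidth at most $t_0$, the problem is **PEXP**-complete with binary $N$ and **PP**-complete with unary $N$.*

*Proof.* (a) By (2), $F_r$ depends only on the histogram $n_r$ of the at most $4^\rho$ truth patterns on the scope of $r$. Introduce an indeterminate $z_{r,\sigma}$ for each such pattern $\sigma$, and put
$$g(z)=\sum_\tau\prod_C P(\tau_C\mid\tau_{\mathrm{pa}(C)})\prod_r z_{r,\tau|_{\mathrm{scope}(r)}},$$
where $\tau$ ranges over truth assignments to all set nodes. Let $g_a$ keep only the terms consistent with the assertions about $a$. The probability of the assertions is
$$\sum_{n=(n_r)}\ \prod_rF_r(n_r)\cdot[z^n]\Big(g^{N-M}\prod_a g_a\Big).$$
Each $n$ has polynomially many bits. After clearing denominators and substituting suitable powers of two for the indeterminates, each coefficient is a block of bits in an integer of exponential length. The whole calculation is thus a constant number of rounds of iterated sums and products on inputs of exponential length. These operations need space logarithmic in their input [12], so polynomial space suffices.

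(b) Membership follows by grounding [6]. For hardness we combine the tiling argument of [6] with Halpern's method of replacing many propositions by one [11].

Fix a machine for a **PEXP**-complete language, running in fewer than $2^b$ steps. Its computations on an input correspond one-to-one to the usual tableaux, in which transitions are recorded and halted configurations repeat. These are labellings of a $2^b\times2^b$ square over a fixed alphabet, with a prescribed first row and fixed constraints on borders and adjacent cells.

Take $N=4^b$ and a role $u$ with $P(u)=1$. Give probability $1/2$ to roles $r,r',\mathsf{east},\mathsf{north}$, to a concept $L$, and to a fixed number of concepts coding labels. For $1\le j\le2b$, let the $j$th coordinate bit be $\exists r.(\exists r'.)^jL$.

Using $\forall u$, an evidence concept of polynomial size states two things. First, every element has east and north successors, and all of these have the appropriate coordinate incremented modulo $2^b$ and the other unchanged. Second, the labels form a tableau.

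The first condition forces every coordinate pair to occur, and hence to occur exactly once. It has positive probability: if $L=\{y_0\}$ and $r'$ is a path $y_{2b}\to\dots\to y_0$, then $r$ can assign coordinates freely. Labels are independent of the roles and of $L$, so all tableaux are equally likely given the evidence. The query that some cell is accepting therefore has probability equal to the fraction of accepting computations.

Give each occurrence of a subconcept its own name. Deleting the constantly many parentless nodes leaves a forest of in-degree at most two, so the treewidth is bounded. For unary $N$, use a machine for a **PP**-complete language and a logarithmic $b$. □

## 4 Exact inference at bounded width

The algorithm is variable elimination on histograms, a technique due to [15, 17, 19]. We apply it to the factors of (1), in which the roles have already been summed out.

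### 4.1 Inference with few named individuals

**Proposition 1** *If $M\le1+\log_2N$, then $Q$ can be computed exactly in time $|I|^{O(1)}(N+1)^{O(2^w)}$.*

*Proof.* Let $B$ be a collection of set nodes. The *profile* of a configuration on $B$ lists the truth pattern of each named individual and, for each $\tau\in\{0,1\}^B$, the number $n_\tau$ of other elements with pattern $\tau$. For $|B|\le w+1$ there are at most
$$2^{M(w+1)}(N+1)^{2^{w+1}}=(N+1)^{O(2^w)}$$
profiles. The factor of each concept in (1), each $F_r$, and each item of evidence is a function of the profile on a clique of $G^*$.

Products of functions of profiles are again functions of profiles. Summing a function $f$ on $B\cup\{v\}$ over all extensions of $v$ gives
$$\sum_{\text{values of }v\text{ at named individuals}}\ \ \sum_{0\le n'_\tau\le n_\tau}\ \prod_\tau\binom{n_\tau}{n'_\tau}\,f,$$
where $n'_\tau$ counts the unnamed elements of pattern $\tau$ that belong to $v$. This is a function of the profile on $B$, and tabulating it visits each profile on $B\cup\{v\}$ once.

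Find an elimination order of width $w$ in time $2^{O(w^3)}|I|^{O(1)}$ [2], and eliminate all nodes. Every intermediate number is a sum of at most $2^{\mathrm{poly}}$ products of polynomially many input numbers or their complements, so it has polynomial length over a common denominator. Run the calculation with and without the query, and divide. □

### 4.2 Changing the assumptions

Proposition 1 extends to qualified number restrictions. Only (2) changes. The factor for an element is obtained by summing over its numbers of successors in the at most $2^\rho$ cells determined by the fillers, and $\rho\le w$.

Some limit on $M$ is needed when counts are allowed. Given an $N\times N$ zero-one matrix, take concepts $B_1,\dots,B_N$ of probability $1/2$. A chain of bounded width expresses that exactly one of them holds. Assert this of each of $a_1,\dots,a_N$, assert $\neg B_j(a_i)$ for every zero entry $(i,j)$, and observe $|B_j|=1$ for all $j$. The evidence has probability $2^{-N^2}$ times the permanent.

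Finally, the hard instances of Theorem 1 use improbable evidence and extreme numerical parameters. Improbable evidence is needed for hardness against randomized algorithms, since otherwise rejection sampling gives additive approximations on every structure.

## 5 Conclusion

For precise terminologies with unary domain size, few named individuals and count evidence, bounded treewidth and bounded role reuse together characterize tractable inference, unless **FPT** = **W[1]**. Exact and approximate inference have the same structural boundary. A guarantee for a variational method beyond it must rest on further assumptions about the probabilities or the evidence.

Two classifications remain open: one for arbitrarily many named individuals, and one for interval-valued assessments.

## A Proofs of the lower bounds

Let $\Delta$ be the largest in-degree of $G$, and let $t'$ be the treewidth of its underlying undirected graph. Adding parents to bags shows that $t+1\le(t'+1)(\Delta+1)$. Under the hypothesis of Theorem 1(b), one of $\rho$, $\Delta$ and $t'$ is therefore unbounded on $\mathcal G$. Sections A.3, A.4 and A.5 treat these three cases.

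In each case we enumerate $\mathcal G$ until a network contains a structure that depends only on the parameter $k$ of the source problem. This takes time computable from $k$.

### A.1 Encodings

A *constraint instance* on a connected graph gives each vertex a set of values and each edge a set of allowed pairs. Solvability is **W[1]**-hard, with parameter $k$, both on the complete graph $K_k$ (Clique) and on the $k\times k$ grid (Grid Tiling) [7]. Add at every vertex a *blank* value, compatible only with blanks. There is now always a solution, and the question is whether some solution is nonblank at vertex 1.

Number the (vertex, value) pairs $1,\dots,n$, and give the $j$th pair the code $j+2nj^2$, in the manner of [9]. The sum of two distinct codes determines $j+j'$ and $j^2+j'^2$, and hence the pair. Let $S_i$ be the set of codes at vertex $i$, and let $S_e$ be the set of sums of allowed pairs at edge $e$. The sets $S_i$ are pairwise disjoint, as are the sets $S_e$. All lie in $[1,s]$, where $s=6n^3$. A solution amounts to numbers
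$$x_i\in S_i,\qquad x_e\in S_e,\qquad x_i+x_j=x_e\quad\text{for each edge }e=\{i,j\}.\tag{4}$$

We build terminologies and likelihoods that depend on $\varepsilon\in(0,1)$. Several likelihoods on one node are multiplied. Unused nodes are cut off, receive no evidence, and are ignored. The *weight* of a configuration is its probability times its likelihoods. Every weight will be a polynomial in $\varepsilon$, and we call its value at 0 the *limit weight*. A designated literal $A$ *represents* a solution if $|A|=x_1$.

Let $J$ bound the number of configurations of nonzero limit weight, and let $\eta=\delta/4$, where we may take $\delta$ rational. The construction is an *encoding* if, for some $\theta\le\eta^2/J^2$:

1. all limit weights lie in $[0,1]$;
2. every solution is represented in a configuration of limit weight 1;
3. every configuration of limit weight greater than $\theta$ represents a solution.

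**An encoding yields the gap in Theorem 1(b).** Query whether $|A|$ is a nonblank code, and multiply the likelihood of those sizes by $J/\eta$. At $\varepsilon=0$, the configurations that falsify the query have total weight in $[1,J]$. Those that satisfy it have total weight at least $J/\eta$ if a nonblank solution exists, and at most $J^2\theta/\eta\le\eta$ otherwise.

In all constructions below, $N$, $\log J$, the exponents of $\varepsilon$ and the bit lengths are polynomial in $n$ and the size of the network with its tables. The coefficients of both totals therefore have absolute sum at most $2^{\mathrm{poly}}$. Choosing $\varepsilon=2^{-\mathrm{poly}}$ changes each total by at most $\eta$, which gives $Q\ge1-\delta$ or $Q\le\delta$ respectively.

Except at the end of A.5, we have $\theta=0$ and take $J$ to be the number of all configurations.

### A.2 Copiers

A *fair root* is a parentless concept with probability $1/2$ and constant likelihood $2^N$. It contributes the factor 1. Let $\kappa=\varepsilon^K$, with $K=1$ unless stated otherwise. Each of the following *copiers* contributes a polynomial in $\kappa$ whose constant term is 1 if a stated condition holds and 0 otherwise.

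*Concept copier.* Choose a literal $X$ of a concept and literals $X_1,\dots,X_j$ of its parents. Let the table define $X=\bigcap_iX_i$, and use likelihoods whose product is $\kappa^{\sum_i(|X_i|-|X|)}$. The condition is $X=X_1=\dots=X_j$.

*Role copier.* Let $r$ have restrictions $D_i=\exists r.L_i$ for $1\le i\le j$. Write $c_i=|L_i|$ and $a_i=N-|D_i|$, and use likelihoods to confine these numbers to $[1,N-1]$. Set $P(r)=1-\kappa^{2j}$, and multiply by
$$\prod_i\kappa^{\,a_i^2+c_i^2-2Na_i-2Nc_i+N^2},$$
which is a product of likelihoods on single nodes.

Every pair in $U=\bigcup_i(\mathcal D\setminus D_i)\times L_i$ must be absent from $r$. The contribution is thus a polynomial in $\kappa$ times $\kappa$ raised to the power
$$\sum_i\Big(2\big(|U|-a_ic_i\big)+(a_i+c_i-N)^2\Big).$$
This exponent is nonnegative. It vanishes exactly when all the nonempty rectangles forming $U$ coincide and $a_i+c_i=N$, that is, when
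$$L_1=\dots=L_j,\qquad D_1=\dots=D_j,\qquad |L_1|=|D_1|.$$
In that case the remaining polynomial is $(1-\kappa^{2jc_1})^{|D_1|}$, whose constant term is 1. A role copier therefore passes whole sets between fillers and between restrictions, but only a size from a filler to a restriction.

### A.3 Unbounded reuse

Take an instance on $K_k$, and let $m=k+\binom k2$ and $N=(m+1)s+1$. Find a role $r$ with at least $m$ restrictions, and keep $m$ of them, each with a fresh fair root as filler. Name them $D_i=\exists r.L_i$ for vertices $i$ and $D_e=\exists r.L_e$ for edges $e$. Use zero-one likelihoods to require
$$|L_i|=1,\qquad|L_e|=2,\qquad|D_i|\in S_i,\qquad|D_e|\in S_e.$$
Set $P(r)=1-\varepsilon$. Multiply by $\varepsilon^{|D_i|-N}$ for each $i$, and by $\varepsilon^{|D_i|+|D_j|-|D_e|}$ for each $e=\{i,j\}$.

Write $L_i=\{y_i\}$, so that $D_i$ is the set of $r$-predecessors of $y_i$. The $y_i$ are distinct because the sizes $|D_i|$ are distinct. Let $Y$ be the union of all the sets $L_i$ and $L_e$. Expand the weight of a configuration over the compatible values of $r(x,y)$ for $y\in Y$. If $d(y)$ is the number of predecessors of $y$, each term is a power of $1-\varepsilon$ times $\varepsilon$ raised to
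$$\sum_{y\in Y\setminus\{y_1,\dots,y_k\}}(N-d(y))+\sum_{e=\{i,j\}}\big(|D_i|+|D_j|-|D_e|\big).\tag{5}$$
We have $d(y)\le s$, and the second sum is at least $-ms$. So (5) is positive unless $Y=\{y_1,\dots,y_k\}$.

Suppose $Y=\{y_1,\dots,y_k\}$. There is then at most one term, since the sets $D_i$ determine the relevant values of $r$. The sizes $|D_e|$ are distinct, so the sets $L_e$ are distinct and run through all pairs $\{y_a,y_b\}$. Consequently (5) equals $\sum_{a<b}|D_a\cap D_b|$.

The limit weight is thus 0 or 1, and it is 1 only if the sets $D_i$ are disjoint. In that case $L_e=\{y_a,y_b\}$ implies $|D_a|+|D_b|\in S_e$. By the choice of codes $\{a,b\}=e$, so the sizes satisfy (4). Conversely, a solution of (4) gives limit weight 1 with disjoint sets $D_i$, with $L_e=\{y_i,y_j\}$ and with $D_e=D_i\cup D_j$. This is an encoding, with $A=D_1$.

### A.4 Unbounded in-degree, and Theorem 2

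Take an instance on $K_k$ and let $N=ks$. Find a concept $Z$ with at least $k+\binom k2$ parents. Name that many of them $B_i$ and $B_e$, and cut every arc except theirs into $Z$. Make all remaining parentless concepts fair roots. A parent that is a restriction has a fresh role, which receives a copier.

Let $Z(x)$ hold exactly when at most one $B_i(x)$ holds and $B_e(x)\Leftrightarrow B_i(x)\vee B_j(x)$ for all $e=\{i,j\}$. Require $|Z|=N$, $|B_i|\in S_i$ and $|B_e|\in S_e$. The sets $B_i$ are then disjoint and the sets $B_e$ are their pairwise unions. This is an encoding, with $A=B_1$.

For Theorem 2, use instead $b=\lceil\log_2(k+1)\rceil$ fair roots, read as a binary label. Define $B_i$ as "the label is $i$" and $B_e$ as "the label belongs to $e$". Each has only the $b$ roots as parents. The same requirements on $|B_i|$ and $|B_e|$ give an encoding of width $b$ and of size polynomial in $k$ and $n$.

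Lemma 1 removes the counts, leaving $\rho=1$ and width at most $\max(b,4)$. Since $2^b\le2k$, the algorithm excluded in Theorem 2 would solve Clique in time $f'(k)\,n^{o(k)}$ for a computable $f'$. This contradicts ETH [4]. □

### A.5 Unbounded treewidth of the underlying graph

**Choosing a subnetwork.** Take an instance on the $k\times k$ grid. Form a planar graph whose vertices are the variables of (4), with a triangle on $x_i,x_j,x_e$ for each equation. Replace each variable by a path to obtain a planar graph $\Gamma$ of maximum degree three. The original triangle edges are its *main edges*.

Let $\Lambda$ be a wall (a hexagonal grid) that contains a subdivision of $\Gamma$ disjoint from its outer cycle. Replace each main edge of $\Gamma$ by a copy of $\Lambda$, joined to the ends of that edge through two corners of degree two. Then subdivide every edge twenty times. The result is planar and has maximum degree three. Every graph of sufficiently large treewidth contains a subdivision of any given graph of this kind [16], so some $G\in\mathcal G$ does.

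A *crossing* is a path of one of the forms
$$C\to D\to E,\qquad\qquad C\to D\leftarrow r\to D'\to E,$$
where $C,E$ are concepts and $D,D'$ are restrictions. We claim that $G$ contains a subdivision $W$ of $\Gamma$, each of whose main paths has at least twenty inner nodes, such that either

- (I) every main path contains a crossing in its interior, or
- (II) $W$ contains no crossing.

If the subdivision of $\Gamma$ inside some copy of $\Lambda$ has no crossing, it gives (II). Otherwise choose a crossing in each of these subdivisions. At most one inner node of the crossing has degree three in the subdivided wall. If there is one, delete the third subdivided edge at that node. This merges two inner faces and leaves the wall 2-connected. Some path between the two corners therefore uses an edge of the crossing, and hence uses all of it. These paths give (I).

**Variables.** Cut all arcs outside $W$. On each main path we shall choose a short subpath, its *link*, whose ends are set nodes. Each link controls one table or one role. Deleting the arcs and inner nodes of the links leaves a tree for each variable. Fresh parents are counted as leaves of these trees, except for fresh parents of restrictions whose role is controlled by a link.

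Every parentless concept is a fair root. Every other table or role not controlled by a link receives a copier.

In each tree, choose a literal of every set node. For each role copier, choose either all its literals $L_i,D_i$ or all their complements. These choices can be made consistently because we are in a tree. Concept copiers are defined on the chosen literals, so they constrain no choice.

In the tree of $x_u$, require every chosen literal to have size in $S_u$. If the copiers hold, all these literals have one size, which we take as $x_u$. Conversely, giving them all the same extension satisfies the copiers, provided that $N>s$. Let $A$ be a chosen literal in the tree of $x_1$.

**Case (I).** Let $N=s+1$. Each link is a crossing without its last arc, and it controls the role involved. Give this role probability $1-\varepsilon^2$.

For a link $C\to D$ with $D=\exists r.L$, put $c=|L|$ and $a=N-|D|$. Its factor is
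$$\varepsilon^{2ca}(1-\varepsilon^{2c})^{N-a}.$$
For a link $C\to D\leftarrow r\to D'$, the restriction $D'=\exists r.L'$ has a fresh filler. Require $D=\emptyset$ and $L'=\mathcal D$. With $c=|L|$ and $a=N-|D'|$, the factor is
$$\varepsilon^{2Nc+2(N-c)a}(1-\varepsilon^{2(N-c)})^{N-a}.$$

Let $x,y$ be the sizes of the chosen literals at the ends of a link. In both forms, the leading exponent is $\pm2xy$ plus an affine function of $x$ and $y$, and the remaining factor has constant term 1. Likelihoods cancel the affine part. The restriction at the end of the link lies in no role copier, so we may choose its literal to obtain either sign.

In each triangle, take the positive sign between $x_i$ and $x_j$ and the negative sign on the other two links. Add likelihoods $\varepsilon^{x_i^2}$, $\varepsilon^{x_j^2}$ and $\varepsilon^{x_e^2}$. When the copiers hold, the triangle contributes
$$\varepsilon^{(x_i+x_j-x_e)^2}\big(1+O(\varepsilon)\big).$$
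Take $K$ larger than $2s^2$ times the number of links. A configuration that violates a copier then has weight divisible by $\varepsilon$. So every weight is a polynomial, and a configuration meeting the zero-one requirements has limit weight 1 exactly when the copiers and (4) hold. All other limit weights are 0. This is an encoding.

**Case (II).** We construct links that forbid a prescribed intersection of two literals, one from each end, at least one of which is a chosen literal and so has size in $[1,s]$. The factor of the link will be a polynomial in $\varepsilon$. Its limit will be 1 if the intersection is empty and at most $(1-1/s)^N$ otherwise.

Suppose first that an inner concept $v$ of the main path has a parent on the path.

- If it has two, the link is $p\to v\leftarrow p'$. Let $v(x)$ say that $x$ is outside the forbidden intersection, and require $|v|=N$.
- If it has one, the link is $p\to v$. Let the table force $v(x)$ when the prohibition demands it, and toss a fair coin otherwise. A likelihood on $p$ cancels the powers of two.

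In both situations the factor is exactly the required indicator.

Otherwise the main path contains $C\to D\leftarrow r\to D'\leftarrow C'$, and this is the link. Write $D=\exists r.L$ and $D'=\exists r.L'$.

- To forbid $L\setminus L'$, set $P(r)=1-\varepsilon$, require $D=D'=\emptyset$, and multiply by $\varepsilon^{-N|L'|}$. The factor is $\varepsilon^{N|L\setminus L'|}$. The intersection $L'\setminus L$ is symmetric.
- For the other two intersections, set $P(r)=\varepsilon$ and require $D=\emptyset$ and $D'=\mathcal D$. Then $F_r=\varepsilon^N\big(|L'\setminus L|^N+O(\varepsilon)\big)$. To forbid $L\cap L'$, name the ends so that $L'$ is a chosen literal, and divide by $(\varepsilon|L'|)^N$. To forbid $\overline L\cap\overline{L'}$, name them so that $\overline L$ is a chosen literal, and divide by $(\varepsilon|\overline L|)^N$.

In the last two constructions, the limit is the $N$th power of the fraction of the chosen literal that lies outside the forbidden intersection, as required.

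When the copiers hold, the chosen literals at all link ends of one tree are the *same set*. To see this, follow the path between two such ends. An arc into a concept preserves the set. A maximal segment within one role copier joins two fillers or two restrictions, since otherwise it would form a crossing with the next arc of the path or of a link. Such a segment also preserves the set.

Write $X_u$ for this set in the tree of $x_u$. In each triangle, let the three links forbid $X_i\cap X_j$, $X_i\setminus X_e$ and $X_j\setminus X_e$. Let $N$ be a multiple of $3s^2$, put $\theta=2^{-N/(3s^2)}$, and multiply by $\theta^{\,x_e-x_i-x_j}$.

If all three prohibitions are respected, then $x_e\ge x_i+x_j$. The triangle contributes 1 in the limit when equality holds, and at most $\theta$ otherwise. If some prohibition is violated, it contributes at most
$$(1-1/s)^N\,\theta^{-2s}\le\theta^{3s}\theta^{-2s}\le\theta.$$
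This proves conditions 1 and 3 of an encoding. For condition 2, take $N\ge k^2s$. Given a solution, choose disjoint sets $X_i$ of sizes $x_i$, and put $X_e=X_i\cup X_j$.

It remains to bound $\theta$. Let $\nu$ be the number of set nodes in use. In a configuration of nonzero limit weight, a fixed literal of each of them has at most $s$ elements. We may therefore take $J=(N+1)^{s\nu}$. The requirement $\theta\le\eta^2/J^2$ becomes
$$2^{-N/(3s^2)}(N+1)^{2s\nu}\le\eta^2,$$
which holds for some $N$ polynomial in $s$ and $\nu$. So Case (II) also gives an encoding, and Theorem 1(b) follows. □

## References

[1] P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. Symmetric weighted first-order model counting. *Symp. on Principles of Database Systems*, pages 313–328, 2015.

[2] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25(6):1305–1317, 1996.

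[3] V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. *Conf. Uncertainty in AI*, 2008.

[4] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8):1346–1367, 2006.

[5] F. G. Cozman and D. D. Mauá. The complexity of Bayesian networks specified by propositional and relational languages. *Artificial Intelligence*, 262:96–141, 2018.

[6] F. G. Cozman and R. B. Polastro. Complexity analysis and variational inference for interpretation-based probabilistic description logics. *Conf. Uncertainty in AI*, 2009. arXiv:1205.2652.

[7] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[8] A. Durand and S. Mengel. Structural tractability of counting of solutions to conjunctive queries. *Theory of Computing Systems*, 57(4):1202–1249, 2015.

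[9] P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society*, 16:212–215, 1941.

[10] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM*, 54(1), 2007.

[11] J. Y. Halpern. The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic. *Artificial Intelligence*, 75(2):361–372, 1995.

[12] W. Hesse, E. Allender, and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences*, 65(4):695–716, 2002.

[13] O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *Journal of Artificial Intelligence Research*, 70:1281–1307, 2021.

[14] D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.

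[15] B. Milch, L. S. Zettlemoyer, K. Kersting, M. Haimes, and L. P. Kaelbling. Lifted probabilistic inference with counting formulas. *AAAI Conf. on AI*, 2008.

[16] N. Robertson and P. D. Seymour. Graph minors V: Excluding a planar graph. *Journal of Combinatorial Theory B*, 41(1):92–114, 1986.

[17] D. Sheldon and T. G. Dietterich. Collective graphical models. *Neural Information Processing Systems*, 2011.

[18] D. Sheldon, T. Sun, A. Kumar, and T. G. Dietterich. Approximate inference in collective graphical models. *Int. Conf. on Machine Learning*, 2013.

[19] N. Taghipour, J. Davis, and H. Blockeel. First-order decomposition trees. *Neural Information Processing Systems*, 2013.

[20] G. Van den Broeck, W. Meert, and A. Darwiche. Skolemization for weighted first-order model counting. *Principles of Knowledge Representation and Reasoning*, 2014.

[21] F. Zheng, Y. Wang, Y. Wang, and O. Kuželka. Scaling exact lifted inference with boundary profile decompositions. arXiv:2612.16720, 2026.
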